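# When Rank Inequalities Describe the K-Cover Polytope of a Partial Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the convex hull of the lower ideals of a partial order that contain at most $K$ maximal elements. Boyd proved that the natural linear relaxation describes this polytope when no two maximal elements share a predecessor. This paper allows predecessors to be shared arbitrarily. For every finite partial order and every $K\ge2$, it determines exactly when the polytope is described by the precedence constraints, the bounds, and rank inequalities. These bound a sum of maximal variables by a nondecreasing affine function of the nonmaximal variables. The answer consists of a condition on pairs of elements and, for $K\ge3$, a condition on triples. Under the first condition alone, a complete description with polynomial-time separation is obtained.

## 1 Introduction

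Valid inequalities for the precedence-constrained knapsack problem are commonly derived from a subproblem in which the knapsack constraint takes a simple form. In the $K$-covers of Boyd [1988], it amounts to a bound on the number of maximal elements selected. Boyd's Theorem 2, which underlies his cover and 1-configuration facets, states that this bound, the precedence constraints and the variable bounds describe the convex hull, provided that distinct maximal elements have no common predecessor. The proviso excludes situations as ordinary as two outlets depending on one warehouse.

Later work has treated common predecessors mainly by constructing individual facets. Park and Park [1997] and van de Leensel, van Hoesel, and van de Klundert [1999] lift cover inequalities by giving coefficients to shared predecessors. Atamtürk and Zhang [2008] study such liftings for a related flow set. Boland, Bley, Fricke, Froyland, and Sotirov [2012] derive facets from cliques, and Espinoza, Goycoolea, and Moreno [2015] study separation. Lifting a cardinality bound over predecessors leads naturally to inequalities that bound a sum of maximal variables by a nondecreasing affine function of the nonmaximal ones. We call these *rank inequalities* and ask when they give the entire convex hull.

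The closest complete descriptions concern multilinear sets, since a complemented predecessor variable is bounded by the product of the complemented maximal variables above it. Fischer, Fischer, and McCormick [2018] describe the convex hull for nested products over a matroid. Chen, Dash, and Günlük [2020, 2021] do so under two-sided cardinality constraints, for nested products and for two products.

The present work answers the question for each partial order and each bound $K\ge2$, with no restriction on the height of the order or on the number of shared predecessors. When the answer is positive, the inequalities are given explicitly and Boyd's theorem is a special case. For $K=1$ only a sufficient condition is proved.

Section 2 fixes notation, and Section 3 states the characterization. Section 4 obtains a complete description from the extreme points of an auxiliary polyhedron. Section 5 determines these extreme points under the conditions of the characterization, which proves sufficiency. Section 6 proves necessity.

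## 2 Background and Notation

Let $(V,\preceq)$ be a finite partially ordered set. Its elements are called vertices, and $H$ denotes the set of maximal vertices. A *lower ideal* is a set closed downward under $\preceq$, and an *upper ideal* is a set closed upward. The *support* of a vertex $i$ is the nonempty set
$$\sigma(i)=\{h\in H: i\preceq h\}.$$
Boyd's assumption says that every support is a singleton.

Two sets are *nested* if one contains the other. A family is *laminar* if any two of its members are nested or disjoint. We write $\chi^S$ for the incidence vector of $S$ and $x(S)$ for $\sum_{i\in S}x_i$. We also write $S+i$ for $S\cup\{i\}$, $t^+$ for $\max(t,0)$, and $[s,t]$ for the set of integers from $s$ to $t$.

## 3 The Problem

Fix an integer $K$ with $1\le K\le |H|-1$, put $q=|H|-K$, and let
$$P=P(V,K)=\operatorname{conv}\{\chi^S: S\text{ a lower ideal},\ |S\cap H|\le K\}.$$
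If $C$ is a $(K+1)$-cover in Boyd's sense, the knapsack polytope restricted to $C$ is $P(C,K)$. Every facet of it can be lifted to a facet of the full knapsack polytope (Boyd [1988, Theorem 1]).

The *order constraints* are
$$x_j\le x_i\quad(i\prec j),\qquad 0\le x_i\le 1\quad(i\in V).\tag{1}$$
A *rank inequality* is a positive multiple of an inequality
$$x(T)\le\gamma+\sum_{i\in V-H}d_ix_i,\qquad T\subseteq H,\quad d\ge0.\tag{2}$$
We call $P$ *rank-described* if each of its facets is an order constraint or a rank inequality. Whether this happens depends on two properties.

**Property 1** *Any two supports are disjoint, are nested, or have at least $q$ elements in common.*

**Property 2** *If three pairwise disjoint supports have sizes $2\le g_1\le g_2\le g_3\le q-1$, then*
$$g_1=g_2=g_3=2,\qquad\text{or}\qquad g_2=g_3=q-1,\qquad\text{or}\qquad g_1=g_2=g_3=q-2.$$

**Theorem 1** *Let $1\le K\le|H|-1$.*

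1. *For $K\ge3$, $P$ is rank-described if and only if Properties 1 and 2 hold.*
2. *For $K=2$, $P$ is rank-described if and only if Property 1 holds.*
3. *For $K=1$, $P$ is rank-described if Property 1 holds.*

The proof occupies Sections 4 to 6 and is carried out in the variables $y=\mathbf 1-x$. Call an upper ideal $U$ *feasible* if $|U\cap H|\ge q$. Then $Q=\mathbf 1-P$ is the convex hull of the incidence vectors of the feasible upper ideals.

**Proposition 1** *$P$ and $Q$ have dimension $|V|$.*

**Proof:** This is Boyd's argument. The lower ideals generated by single vertices contain at most one maximal vertex each. Suitably ordered, their incidence vectors form a triangular matrix with unit diagonal, and $0\in P$. □

**Proposition 2** *Suppose $y\le\mathbf 1$ is a nonnegative combination of incidence vectors of upper ideals in which the feasible ones have total coefficient at least 1. Then $y\in Q$.*

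**Proof:** Let $cy\ge c_0$ be a facet of $Q$ other than a bound $y_i\le1$. It suffices to show that $c(Z)\ge0$ for every upper ideal $Z$, since then $cy\ge c_0$.

Suppose not, and let $Z\neq\emptyset$ be inclusion-minimal among the upper ideals minimizing $c(Z)$. If $U$ is feasible and $c(U)=c_0$, then $U\cup Z$ is feasible, so
$$c_0\le c(U\cup Z)=c_0+c(Z)-c(U\cap Z).$$
The choice of $Z$ gives $U\cap Z=Z$. Thus the facet lies in the hyperplane $y_i=1$ for $i\in Z$, a contradiction. □

## 4 Lifted Inequalities

A *$q$-family* on a set $E$ with $|E|>q$ is a laminar family $\mathcal F$ of subsets of $E$, with sizes in $[1,q-1]$, that contains all singletons if $q\ge2$. A *packing* is a set $\pi$ of pairwise disjoint members of $\mathcal F$ that together cover at least $q$ elements. Define
$$W(\mathcal F,q)=\{w\in\mathbb R^{\mathcal F}: w\ge0,\ w(\pi)\ge1\text{ for every packing }\pi\}.$$
This is a blocking polyhedron in the sense of Fulkerson [1971]. For $q=1$ the family is empty and $W(\mathcal F,q)$ is a single point. A packing is *tight* if $w(\pi)=1$. We write $w_h$ for $w_{\{h\}}$.

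**Proposition 3** *Let $w$ be an extreme point of $W(\mathcal F,q)$.*

1. *Every member $G$ with $w_G>0$ belongs to a tight packing.*
2. *If $G'\subseteq G$ are members, then $w_{G'}\le w_G$.*
3. *If members $G_1,\dots,G_k$ partition a member $G$, then $w_G\le\sum_j w_{G_j}$.*

**Proof:** If (1) failed, $w_G$ could be perturbed in both directions. For (2), assume $w_{G'}>0$, take a tight packing containing $G'$, and replace all its members inside $G$ by $G$. For (3), assume $w_G>0$, take a tight packing containing $G$, and replace $G$ by $G_1,\dots,G_k$. Neither replacement can decrease the weight. □

For the rest of this section assume Property 1. A support with fewer than $q$ elements is then nested with every support it meets. These supports therefore form a $q$-family $\mathcal F$ on $H$.

Given an upper ideal $U$, join two of its vertices when their supports intersect. Each connected component $C$ is an upper ideal. The union of its supports is $C\cap H$, which we call a *block* of $U$. The blocks partition $U\cap H$. A block with fewer than $q$ elements belongs to $\mathcal F$: a largest support in its component contains every support of the component that meets it, and hence, by connectivity, all of them.

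Fix an extreme point $w$ of $W(\mathcal F,q)$ and put $w_Y=1$ for every $Y\subseteq H$ with $|Y|\ge q$. The definition of $W(\mathcal F,q)$ and Proposition 3 give two facts.

- **(F1)** Disjoint blocks covering at least $q$ elements have total weight at least 1.
- **(F2)** If a block $Y$ is partitioned by blocks of another upper ideal, their total weight is at least $w_Y$.

Let $\Phi(U)$ be the total weight of the blocks of $U$. The following procedure applies the greedy algorithm of Edmonds [1970] to $\Phi$. For $q=1$ the function $\Phi$ counts components, and the construction is the lifting of minimal covers over predecessors studied by Park and Park [1997] and by van de Leensel, van Hoesel, and van de Klundert [1999]. The latter authors used supermodularity for this purpose.

> **Algorithm 1**
>
> **Input:** An extreme point $w$ of $W(\mathcal F,q)$, and an indexing of $V$ for which every set $U_i=\{1,\dots,i\}$ is an upper ideal ($U_0=\emptyset$).
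>
> **for** $i=1,\dots,|V|$ **do** $b_i=\Phi(U_i)-\Phi(U_{i-1})$
>
> **Output:** The inequality
> $$\sum_{i\in V}b_i(1-x_i)\ge1.\tag{3}$$

**Proposition 4** *Inequality (3) is valid for $P$. Moreover, $b_h=w_h$ for $h\in H$ and $b_i\le0$ for $i\notin H$.*

**Proof:** Let $U$ and $U+i$ be upper ideals with $i\notin U$. If $i\in H$, adding $i$ creates the block $\{i\}$ and changes no other block. If $i\notin H$, then $\sigma(i)\subseteq U$, and adding $i$ merges the blocks that meet $\sigma(i)$. With (F2), this proves the statements about the coefficients.

We next show that
$$\Phi(U+i+j)+\Phi(U)\ge\Phi(U+i)+\Phi(U+j)\tag{4}$$
whenever $U$, $U+i$ and $U+j$ are distinct upper ideals. Equality holds if $i$ or $j$ is maximal. Otherwise let $\mathcal X$ and $\mathcal Y$ be the sets of blocks of $U$ that meet $\sigma(i)$ and $\sigma(j)$, and let $X$ and $Y$ be their unions. Equality again holds if $\mathcal X\cap\mathcal Y=\emptyset$. In the remaining case (4) reads
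$$w_{X\cup Y}+w(\mathcal X\cap\mathcal Y)\ge w_X+w_Y.\tag{5}$$
If $\mathcal X$ and $\mathcal Y$ are nested, this is (F2).

Suppose they are not nested. We claim that $|X\cap Y|\ge q$. Otherwise a common block $G$ is a support with fewer than $q$ elements, so it is nested with both $\sigma(i)$ and $\sigma(j)$. It contains neither, since that would make $\mathcal X$ or $\mathcal Y$ equal to $\{G\}$. Hence $G\subseteq\sigma(i)\cap\sigma(j)$. These two supports are not nested, because $\mathcal X$ and $\mathcal Y$ are not. By Property 1 they share at least $q$ elements, all lying in $X\cap Y$, which proves the claim. Now $w_X=w_Y=w_{X\cup Y}=1$, and (5) follows from (F1).

Repeated use of (4) shows that the increment of $\Phi$ caused by a vertex does not decrease as the upper ideal receiving it grows. For a feasible upper ideal $Z$, therefore,
$$b(Z)\ge\sum_{i\in Z}\bigl(\Phi(Z\cap U_i)-\Phi(Z\cap U_{i-1})\bigr)=\Phi(Z)\ge1,$$
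where the last step is (F1). □

**Theorem 2** *If Property 1 holds, then $P$ is completely described by the order constraints and the inequalities (3) generated by Algorithm 1.*

**Proof:** Validity is Proposition 4. Let $x$ satisfy all these constraints and put $y=\mathbf 1-x$. By (1), $V$ can be indexed so that $y_1\ge\dots\ge y_{|V|}$ and every $U_i$ is an upper ideal. With $y_{|V|+1}=0$,
$$y=\sum_i(y_i-y_{i+1})\chi^{U_i}.$$
Split each $U_i$ in this sum into its components. Let $L$ be the total coefficient of the components whose blocks have at least $q$ elements. For $G\in\mathcal F$, let $r_G$ be the total coefficient of the components with block $G$. For this indexing and any extreme point $w$, inequality (3) gives
$$1\le\sum_i b_iy_i=\sum_i(y_i-y_{i+1})\Phi(U_i)=L+\sum_{G\in\mathcal F}r_Gw_G.\tag{6}$$
Since $r\ge0$, the minimum of $rw$ over $W(\mathcal F,q)$ is attained at an extreme point. By linear programming duality there are numbers $\mu_\pi\ge0$, one for each packing, such that
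$$\sum_\pi\mu_\pi\ge1-L,\qquad \sum_{\pi\ni G}\mu_\pi\le r_G\quad(G\in\mathcal F).$$

For $r_G>0$, write the contribution to $y$ of the components with block $G$ as $r_Gz^G$, so that $z^G$ is a convex combination of their incidence vectors. Components with disjoint blocks are disjoint, even if they come from different sets $U_i$. Hence, when $\mu_\pi>0$, the vector $\sum_{G\in\pi}z^G$ is a convex combination of incidence vectors of feasible upper ideals. Furthermore,
$$\sum_G r_Gz^G=\sum_\pi\mu_\pi\sum_{G\in\pi}z^G+\sum_G\Bigl(r_G-\sum_{\pi\ni G}\mu_\pi\Bigr)z^G.$$
The components counted by $L$ are themselves feasible. Thus $y$ is a nonnegative combination of incidence vectors of upper ideals in which the feasible ones have total coefficient at least $L+\sum_\pi\mu_\pi\ge1$. Proposition 2 gives $y\in Q$. □

The description may contain redundant inequalities, but it can be searched efficiently.

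**Corollary 1** *If Property 1 holds, the separation problem for $P$ is solvable in polynomial time.*

**Proof:** Check (1), sort $y$, and compute $L$ and $r$. By the preceding proof, it remains to find an extreme point of $W(\mathcal F,q)$ minimizing $rw$. If (6) holds at that point then $x\in P$, and otherwise Algorithm 1 returns a violated inequality.

A minimum-weight packing can be found by dynamic programming over the laminar family. For each member $G$ and each $s$, one computes the least weight of disjoint members inside $G$ covering exactly $s$ elements, and then combines the tables of the maximal members. So $W(\mathcal F,q)$ has a polynomial separation algorithm. Since its constraints have 0/1 coefficients, the equivalence of separation and optimization (Grötschel, Lovász, and Schrijver [1988]) yields an optimal extreme point in polynomial time. □

## 5 Five Classes of Extreme Points

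By Proposition 4, inequality (3) is a rank inequality whenever the positive numbers $w_h$ are all equal. This section proves that they are equal under the conditions of Theorem 1. Throughout, $\mathcal F$ is a $q$-family on $E$ with $q\ge2$, and Property 2 is read as a condition on the members of $\mathcal F$. The first step removes zero weights.

**Proposition 5** *Let $w$ be an extreme point of $W(\mathcal F,q)$. Put $T=\{h:w_h>0\}$ and $\theta=q-|E-T|$. Then $\theta\ge1$, and the sets $G\cap T$ with $G\in\mathcal F$ and $1\le|G\cap T|<\theta$ form a $\theta$-family $\mathcal F_T$ on $T$. There is an extreme point $w'$ of $W(\mathcal F_T,\theta)$, with all coordinates positive, such that*
$$w_G=\begin{cases}0&\text{if }G\cap T=\emptyset,\\ w'_{G\cap T}&\text{if }G\cap T\in\mathcal F_T,\\ 1&\text{if }|G\cap T|\ge\theta.\end{cases}\tag{7}$$
*Moreover $|T|-\theta=|E|-q$, and if $\mathcal F$ has Property 2 for $q$, then $\mathcal F_T$ has it for $\theta$.*

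**Proof:** The singletons outside $T$ have weight zero and so do not form a packing. Hence $\theta\ge1$. The equation $|T|-\theta=|E|-q$ is immediate, and so is the fact that $\mathcal F_T$ is a $\theta$-family.

By Proposition 3, $w_G=0$ exactly when $G\cap T=\emptyset$. Two members with the same nonempty intersection with $T$ are nested and differ by elements of weight zero, so by Proposition 3 they have equal weight. If $|G\cap T|\ge\theta$, then $G$ and the singletons outside $G\cup T$ form a packing, so $w_G\ge1$. Equality holds because $G$ lies in a tight packing. Thus (7) defines a positive vector $w'$.

A packing of $\mathcal F_T$ gives a packing of $\mathcal F$ of the same weight: take representatives in $\mathcal F$, which are disjoint by laminarity, and add the uncovered singletons outside $T$. So $w'\in W(\mathcal F_T,\theta)$. Conversely, every packing of $\mathcal F$ covers at least $\theta$ elements of $T$, so (7) is an injective affine map from $W(\mathcal F_T,\theta)$ into $W(\mathcal F,q)$. It follows that $w'$ is extreme.

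Finally, take three disjoint members of $\mathcal F_T$ of size at least 2. Their representatives satisfy one of the alternatives of Property 2, and together lose at most $t=q-\theta$ elements on intersection with $T$. If all three have size 2, nothing is lost. If two have size $q-1$, each of these loses at least $t$ elements, so $t=0$. If all have size $q-2$, each loses at least $t-1$ elements, so $t\le1$. When $t=1$, two of them keep the size $q-2=\theta-1$. In every case Property 2 is preserved. □

Call a member of $\mathcal F$ a *group* if it has at least two elements, and a *pair* if it has exactly two. Call a packing *oversized* if it covers more than $q$ elements. When $w$ is positive, tight packings are inclusion-minimal. In particular, a tight packing containing a singleton covers exactly $q$ elements.

**Proposition 6** *Let $w\in W(\mathcal F,q)$ be positive and let $\{A',B'\}$ be an oversized tight packing. Let $A\subsetneq A'$ and $B\subsetneq B'$ each be a group or empty. Then no tight packing consists of the nonempty sets among $A,B$ together with one or more singletons.*

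**Proof:** Suppose there is one, and let $X$ be the set of elements covered by its singletons. Then $|X|=q-|A|-|B|>0$. Put
$$n_1=(q-|A'|-|B|)^+,\qquad n_2=(q-|A|-|B'|)^+.$$
We have $n_1\le|X-A'|$ and $n_2\le|X-B'|$. Both numbers are less than $|X|$. If both are positive, their sum is $|X|+q-|A'|-|B'|$. In all cases, then, $n_1+n_2<|X|$.

Since $(X-A')\cup(X-B')=X$, there are disjoint sets $X_1\subseteq X-A'$ and $X_2\subseteq X-B'$ of sizes $n_1$ and $n_2$. Form one packing from $A'$, $B$ and the singletons of $X_1$, and another from $A$, $B'$ and the singletons of $X_2$. Some element of $X$ is unused, so their total weight is less than 2, a contradiction. □

**Theorem 3** *Suppose $|E|-q\le2$ or $\mathcal F$ has Property 2. Then every positive extreme point of $W(\mathcal F,q)$ equals $u/\beta$, where $u_h=1$ for all $h\in E$, and where $\beta$ and the values of $u$ on groups take one of the following forms.*

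- **(a)** *$u_G=\max(1,|G|-a+1)$ and $\beta=q-a+1$, for some $a\in[1,q-1]$.*
- **(b)** *The groups consist of two chains $\mathcal A,\mathcal B$ with disjoint unions, and of groups $R$ containing both chains. For some $J\subseteq[1,q]$, we have $\beta=|J|$ and, for $A\in\mathcal A$ and $B\in\mathcal B$,*
$$u_A=\bigl|J\cap[1,|A|]\bigr|,\qquad u_B=\bigl|J\cap[q-|B|+1,q]\bigr|,\qquad u_R=|J|-q+|R|.$$
- **(c)** *$u_G=2$ and $\beta=4$.*
- **(d)** *$u_G=\lceil|G|/2\rceil$ and $\beta=(q+1)/2$, with $q$ odd.*
- **(e)** *$u_G=|G|-|\{F\in\pi^*:F\subseteq G\}|$ and $\beta=q+1-|\pi^*|$, for some packing $\pi^*$ of groups covering exactly $q+1$ elements.*

**Proof:** Let $w$ be a positive extreme point. The incidence vectors of its tight packings span $\mathbb R^{\mathcal F}$, so
$$u(\pi)=\beta\text{ for every tight }\pi\quad\Longrightarrow\quad u=\beta w.\tag{8}$$
If no tight packing is oversized, (8) gives form (a) with $a=1$. Assume from now on that an oversized tight packing exists. Cases 2 to 5 below exhaust the possibilities under Property 2.

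*Case 1: $|E|-q\le2$.*

We first show that no tight packing partitions $E$. Suppose $\pi^0$ does, and take $F\in\pi^0$. Define $v_G=w_G$ for $G\subseteq F$, $v_G=w_F$ for $G\supseteq F$, and $v_G=0$ otherwise. Let $\pi$ be tight. If a member of $\pi$ contains $F$, then $v(\pi)=w_F$. Otherwise let $\rho$ be the set of members of $\pi$ inside $F$. Replacing $\rho$ by $F$ in $\pi$ gives a packing, and so does replacing $F$ by $\rho$ in $\pi^0$. Hence $v(\pi)=w(\rho)=w_F$. By (8), $v=w_Fw$. This is impossible, because $\pi^0$ has other members and $v$ vanishes on them.

It follows that $|E|=q+2$ and that each oversized tight packing misses exactly one element. Choose such a packing $\pi^*$ with as many members as possible, and let $h_0$ be the element it misses. Let $\pi$ be tight. Call $F\in\pi^*$ *split* if no member of $\pi$ contains it, and in that case let $\rho_F$ be the set of members of $\pi$ inside $F$. Replacing $\rho_F$ by $F$ in $\pi$ shows that $w(\rho_F)\le w_F$.

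The set $\rho_F$ misses some element of $F$. Otherwise, replacing $F$ by $\rho_F$ in $\pi^*$ would contradict the choice of $\pi^*$. If $\rho_F$ misses exactly one element of $F$, this replacement still gives a packing, and so $w(\rho_F)=w_F$.

Recall that $\pi$ misses at most two elements. If it misses $h_0$, then either it misses nothing else and nothing is split, or it misses one further element and exactly one member is split. If it covers $h_0$, then it misses two elements of a single split member. Indeed, otherwise replacing every $\rho_F$ by $F$ would turn $\pi$ into a tight partition of $E$.

In all cases, if $s$ members are split then $\pi$ misses $s+1$ elements. For $u$ of form (e),
$$u(\pi)=(q+1-s)-(|\pi^*|-s)=q+1-|\pi^*|,$$
and (8) applies.

*Case 2: no three groups are pairwise disjoint.*

There are at most two inclusion-minimal groups. If there is one, let $\mathcal A$ consist of all groups and let $\mathcal B$ be empty. If there are two, let $\mathcal A$ and $\mathcal B$ consist of the groups containing only the first and only the second, respectively. This is the structure in (b).

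A tight packing consists either of a group $R$ and $q-|R|$ singletons, or of sets $A\in\mathcal A\cup\{\emptyset\}$ and $B\in\mathcal B\cup\{\emptyset\}$ and $(q-|A|-|B|)^+$ singletons. Let $J$ be the union of the intervals $[|A|+1,q-|B|]$ over the tight packings of the second kind. Define $u$ by (b). Then $u(\pi)=|J|$ for every tight packing that is not oversized.

For an oversized tight packing $\{A',B'\}$,
$$u_{A'}+u_{B'}=|J|+\bigl|J\cap[q-|B'|+1,|A'|]\bigr|.$$
If the last interval met an interval $[|A|+1,q-|B|]$ used to define $J$, we would have $|A|<|A'|$ and $|B|<|B'|$, contrary to Proposition 6. Hence $u_{A'}+u_{B'}=|J|$, and (8) gives form (b).

*Case 3: there are disjoint groups $C,G,G'$ with $|G|=|G'|=q-1$.*

Call a group *long* if it has size $q-1$, and *short* otherwise. The short groups form a chain. To see this, suppose $A$ and $B$ are disjoint short groups. By Property 2 every long group meets, and therefore contains, one of them. We may thus assume $A\subseteq G$ and $B\subseteq G'$. Then $C$ meets neither and must be short, so $A,C,G'$ violate Property 2.

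A tight packing with a long group has exactly two members. A tight packing without one consists of at most one short group and at least two singletons, and it has at least three members because $q\ge3$.

Suppose two long groups $G_1,G_2$ form a tight packing, and let $\pi$ be a tight packing without long groups. Every member of $\pi$ is disjoint from $G_1$ or from $G_2$, and each of $G_1,G_2$ is disjoint from some member of $\pi$. So there are distinct $X_1,X_2\in\pi$ such that $\{G_1,X_1\}$ and $\{G_2,X_2\}$ are packings. Their total weight is less than 2, which is impossible. Thus all tight packings have two members, and (8) gives form (a) with $a=q-1$.

Otherwise let $a$ be the largest size of a member accompanying a long group in a tight packing. As an oversized tight packing exists, $2\le a\le q-2$. By Proposition 6, every tight packing without a long group contains a short group of size at least $a$. The vector $u$ of form (a) therefore has value $q-a+1$ on every tight packing, and (8) applies.

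*Case 4: there are three disjoint groups of size $q-2\ge3$.*

Any group meets at most one of the three, since it is too small to contain two. Property 2 then forces every group to have size $q-2$. An oversized tight packing consists of two groups, so by Proposition 6 no tight packing consists of singletons only. Every tight packing thus consists of two groups, or of one group and two singletons. Now (8) gives form (c).

*Case 5: three disjoint groups exist, and any three disjoint groups are pairs.*

There are at least three minimal groups, and all of them are pairs. Call a group *big* if it is not a pair. A big group contains all pairs but at most one, so the big groups form a chain. An oversized tight packing either consists of $(q+1)/2$ pairs, or is $\{R,D\}$ with $R$ big, $|R|=q-1$, and $D$ the pair outside $R$.

Suppose first that a tight packing $\pi^*$ consists of $(q+1)/2$ pairs. Then every big group has size $q-1$, and a tight packing containing it has just one further member, a singleton or a pair.

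Let $\pi$ be a tight packing of pairs and singletons, and suppose it has at least two singletons. Some pair of $\pi^*$ is absent from $\pi$. Let $D$ be such a pair of least weight. A singleton $\{h\}\in\pi$ lies either in a pair $D'\in\pi^*-\pi$ or outside all pairs of $\pi^*$. Substituting it in $\pi^*$ for $D'$ or for $D$, respectively, gives a packing, so $w_h\ge w_D$. Now replace two singletons of $\pi$, including any that lie in $D$, by $D$. This gives a packing of weight less than 1, a contradiction. Hence $\pi$ has at most one singleton and exactly $(q+1)/2$ members, and (8) gives form (d).

Suppose instead that no such $\pi^*$ exists. Then $\{R,D\}$ is the only oversized tight packing, and all groups other than $D$ lie in $R$. We claim that every tight packing contains $R$ or $D$. A tight packing $\pi$ containing neither has a singleton $\{h\}$ outside $R$, which we choose in $D$ if possible. Since $\{R,\{h\}\}$ is a packing, $w_h\ge w_D$.

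If $\pi$ has another singleton, choose it in $D$ if possible and replace both singletons by $D$. This gives a packing of weight less than 1. So the other members of $\pi$ are two or more groups partitioning $R$. None is big, because a big group inside $R$ contains every pair in $R$ and hence meets every group in $R$. Replacing $\{h\}$ by $D$ now produces a tight packing of $(q+1)/2$ pairs, contrary to assumption. This proves the claim, and (8) gives form (e) for the packing $\{R,D\}$. □

Form (d) is the rounding familiar from the blossom inequalities of Edmonds [1965], and form (a) resembles the weight reductions of Weismantel [1997].

**Proof of sufficiency in Theorem 1:** By Theorem 2 and Proposition 4, it is enough to show that the positive numbers $w_h$ agree at each extreme point $w$. If $q=1$, they all equal 1. If $q\ge2$, apply Proposition 5. They equal 1 when $\theta=1$, and they equal $1/\beta$ by Theorem 3 when $\theta\ge2$. □

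Thus, under the conditions of Theorem 1, every facet other than an order constraint is obtained explicitly from Theorem 3, formula (7) and Algorithm 1. When all supports are singletons, the resulting inequalities are $x(T)\le K$. They are implied by $x(H)\le K$ and (1), which is Boyd's Theorem 2. Some further special cases follow directly from Theorem 1.

**Corollary 2** *$P$ is rank-described for every partial order when $K=|H|-1$. If the supports are laminar, as they are when each vertex has at most one immediate predecessor, then $P$ is rank-described whenever $K\le2$ or $K\ge|H|-3$.*

## 6 Two Classes of Non-Rank Facets

Necessity is proved by passing to a suborder with two or three nonmaximal vertices. The condition $d\ge0$ in (2) is what permits this.

**Proposition 7** *Let $H'\subseteq H$ with $|H'|>K$, and let $N'\subseteq V-H$ consist of vertices whose supports meet $H'$. Give $V'=N'\cup H'$ the induced order. If $P(V,K)$ is rank-described, so is $P(V',K)$.*

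**Proof:** Let $x'$ satisfy the order constraints of $V'$. Extend it to a vector $x$ on $V$ by putting $x_h=0$ for $h\in H-H'$ and
$$x_i=\min\bigl(\{1\}\cup\{x'_k:k\in N',\ k\preceq i\}\bigr)\qquad(i\notin H).$$
Then $x$ agrees with $x'$ on $V'$ and satisfies (1).

In each rank facet (2) of $P(V,K)$, set $x_h=0$ for $h\in H-H'$ and replace each $x_i$, $i\notin H$, by one of the terms of its minimum, in all possible ways. This gives finitely many rank inequalities for $V'$. Since $d\ge0$, the vector $x'$ satisfies all of them if and only if $x\in P(V,K)$.

A feasible 0/1 vector $x'$ extends to a feasible 0/1 vector $x$, so the new inequalities are valid for $P(V',K)$. Conversely, $x\in P(V,K)$ implies $x'\in P(V',K)$ by restriction. The new inequalities and the order constraints therefore describe $P(V',K)$. By Proposition 1 they include all its facets. □

In the next two proofs, $Z_i$ denotes the upper ideal of $V'$ generated by the vertex $i$. To show that a valid inequality is a facet, we check that any equation $cy=c_0$ satisfied by its tight points is determined by $c_0$.

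**Theorem 4** *If $K\ge2$ and Property 1 fails, then $P$ is not rank-described.*

**Proof:** Take vertices $e,f$ whose supports are not nested and share between 1 and $q-1$ elements. Let $h$ be a shared element. At least $K+1$ elements of $H$ lie outside $\sigma(e)\cap\sigma(f)$. Choose a set $X$ of exactly $K+1$ of them that meets both supports, and put $V'=\{e,f,h\}\cup X$. An upper ideal of $V'$ is feasible when it has at least two maximal vertices. Consider
$$y(X)+2y_h-|X\cap\sigma(e)|\,y_e-|X\cap\sigma(f)|\,y_f\ge2.\tag{9}$$
This holds for feasible upper ideals containing neither $e$ nor $f$. One that contains $e$ or $f$ also contains $h$, and its negative terms are cancelled by disjoint parts of $y(X)$. Hence (9) is valid.

Equality holds for the two-element subsets of $X$ and for $Z_e$, $Z_f$ and $Z_e\cup Z_f$, all of which are feasible. Suppose $cy=c_0$ holds at these points. Since $|X|\ge3$, we get $c_k=c_0/2$ for $k\in X$. Since $Z_e\cap Z_f=\{h\}$, we get
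$$c_h=c(Z_e)+c(Z_f)-c(Z_e\cup Z_f)=c_0.$$
The equations for $Z_e$ and $Z_f$ then determine $c_e$ and $c_f$.

So (9) is a facet. It has coefficients 1 and 2 on maximal vertices, and is therefore neither an order constraint nor a rank inequality. Proposition 7 completes the proof. □

**Theorem 5** *If $K\ge3$ and Property 2 fails, then $P$ is not rank-described.*

**Proof:** Let the vertices $1,2,3$ have disjoint supports whose sizes $2\le g_1\le g_2\le g_3\le q-1$ violate Property 2. Let $\epsilon$ be the number of indices $i\in\{1,2\}$ with $g_i=g_3$. The failure of the three alternatives gives $g_3\ge3$ and $q\ge g_3+1+\epsilon$.

For $i=1,2$ put $s_i=\min(g_i,g_3-1)\ge2$. Then $s_1+s_2=g_1+g_2-\epsilon$, so
$$K+1-s_1-s_2\le |H|-g_1-g_2-g_3.$$
If the left side is negative, decrease $s_1$ and $s_2$ until it is zero, keeping $2\le s_1\le s_2$. This is possible because $K\ge3$. Put $s_3=s_2+1$, so that $3\le s_3\le g_3$.

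Choose sets $G_i\subseteq\sigma(i)$ of size $s_i$, and a set $O\subseteq H$ of $K+1-s_1-s_2$ elements outside the three supports. Put $X=G_1\cup G_2\cup O$ and $V'=\{1,2,3\}\cup X\cup G_3$. Since $|X|=K+1$, an upper ideal of $V'$ is feasible when it has at least $s_3+1=s_2+2$ maximal vertices. Consider
$$2y(X)+y(G_3)-(2s_1-2)y_1-(2s_2-2)y_2-(s_3-2)y_3\ge4.\tag{10}$$

Each $Z_i$ contained in an upper ideal contributes exactly 2 to the left side, and each further maximal vertex contributes 1 or 2. This proves (10) for upper ideals containing at least two of the $Z_i$. A feasible upper ideal containing only $Z_3$ also contains an element of $X$. One containing only $Z_1$ or only $Z_2$ has at least two further maximal vertices. One containing no $Z_i$ has at least four maximal vertices. Hence (10) is valid.

Equality holds for the following feasible upper ideals:

- $Z_i\cup Z_j$ for $i\ne j$;
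- $Z_3+h$ for $h\in X$;
- $Z_2+h+h'$ for distinct $h,h'\in G_3$.

Suppose $cy=c_0$ holds at these points. The first kind gives $c(Z_i)=c_0/2$ for $i=1,2,3$. The second gives $c_h=c_0/2$ on $X$. The third gives $c_h=c_0/4$ on $G_3$, since $s_3\ge3$. These values determine $c_1$, $c_2$ and $c_3$.

So (10) is a facet with coefficients 1 and 2 on maximal vertices, and Proposition 7 applies. □

Theorems 4 and 5 complete the proof of Theorem 1. The following example shows that the answer need not be monotone in $K$.

**Example.** Let $V=\{1,\dots,10\}$ and $H=\{4,\dots,10\}$, with
$$\sigma(1)=\{4,5\},\qquad\sigma(2)=\{6,7\},\qquad\sigma(3)=\{8,9,10\}.$$
By Theorem 1, $P(V,K)$ is rank-described for $K=1,2,4,5,6$. For $K=3$ it is not, and (10) becomes the facet
$$2(x_4+x_5+x_6+x_7)+x_8+x_9+x_{10}\le2+2x_1+2x_2+x_3.$$

## References

Atamtürk, A., and M. Zhang [2008]. The flow set with partial order. *Mathematics of Operations Research* 33.

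Boland, N., A. Bley, C. Fricke, G. Froyland, and R. Sotirov [2012]. Clique-based facets for the precedence constrained knapsack problem. *Mathematical Programming* 133.

Boyd, E. A. [1988]. Polyhedral results for the precedence-constrained knapsack problem. Technical report, revised December 15, 1988. Journal version in *Discrete Applied Mathematics* 41 (1993). Theorem numbers refer to the report.

Chen, R., S. Dash, and O. Günlük [2020]. Convexifying multilinear sets with cardinality constraints: structural properties, nested case and extensions. arXiv:2007.15725.

Chen, R., S. Dash, and O. Günlük [2021]. Multilinear sets with two monomials and cardinality constraints. arXiv:2105.10771.

Edmonds, J. [1965]. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* 69B.

Edmonds, J. [1970]. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach.

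Espinoza, D., M. Goycoolea, and E. Moreno [2015]. The precedence constrained knapsack problem: separating maximally violated inequalities. *Discrete Applied Mathematics* 194.

Fischer, A., F. Fischer, and S. T. McCormick [2018]. Matroid optimisation problems with nested non-linear monomials in the objective function. *Mathematical Programming* 169.

Fulkerson, D. R. [1971]. Blocking and anti-blocking pairs of polyhedra. *Mathematical Programming* 1.

Grötschel, M., L. Lovász, and A. Schrijver [1988]. *Geometric Algorithms and Combinatorial Optimization.* Springer.

van de Leensel, R. L. M. J., C. P. M. van Hoesel, and J. J. van de Klundert [1999]. Lifting valid inequalities for the precedence constrained knapsack problem. *Mathematical Programming* 86.

Park, K., and S. Park [1997]. Lifting cover inequalities for the precedence-constrained knapsack problem. *Discrete Applied Mathematics* 72.

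Weismantel, R. [1997]. On the 0/1 knapsack polytope. *Mathematical Programming* 77.
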